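# Minimax Number of Lost Beams of Orthonormal Adaptive Filter Banks in Low Rank Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many look directions an adaptive array must give up when the disturbance is an arbitrary Gaussian noise of rank at most $r$ plus a white Gaussian noise of known power. We consider $m$ filters whose steering vectors form an orthonormal basis, trained on $K$ secondary data. The performance measure is the $s$-th smallest of their Signal to Interference plus Noise Ratio (SINR) losses. When $\log m\ll K$ and $r,s,K\ll m$, we prove that no bank can guarantee more than $(1-r/s)_+(1-r/K)_++o(1)$. We construct banks that attain this bound when, in addition, $\max(s,K)\gg r$. For $r+\log m\ll K\ll m$, the smallest worst-case number of beams that lose more than 3 dB is therefore about $2r$. This number is of order $rm/K$ for the traditional Low Rank (LR) filter, and of order $r\sqrt{m/K}$ for the best unitarily equivariant filter. The optimal banks draw auxiliary beams at random, with a preference for large sample volume. They need no orthogonality between the targets and the LR noise.

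## I. Introduction

An adaptive filter built from the inverse Sample Covariance Matrix (SCM) needs about $K=2m$ secondary data to come within 3 dB of the optimal SINR, where $m$ is the data size [2]. When the disturbance is a noise of rank $r$ plus a white noise, the LR filter projects out the $r$ principal eigenvectors of the SCM. The requirement then falls to about $K=2r$ [3], [4]. This rule is classically derived for a strong LR noise orthogonal to the steering vector.

Combernoux, Pascal, Ginolhac and Lesturgie [1] use random matrix theory to study the LR filter without the orthogonality hypothesis. Their main application is to locate the *performance break*, the zone around a jammer in which the SINR loss collapses. We ask how far this zone can be reduced by changing the filter. We measure it by counting the lost beams of an orthonormal bank, in the spirit of Ward's usable Doppler space fraction [5].

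Large dimensional analyses have optimized the filter within particular families, such as diagonal loading [6] and eigenvalue shrinkage [7], [8]. These filters are unitarily equivariant: they use the data and their own steering vector, but not the rest of the bank. The closest bound over all filters that we know of is due to Cheng, Chen and Song [9]. It concerns one look direction in a regular model of fixed dimension, as $K\to\infty$. Selecting auxiliary beams is also an established technique [10]. However, the exact law of the beamspace SINR loss requires a selection independent of the training data [11].

This paper gives three results, for a white noise of known power and $r,s,K\ll m$.

1. If $K\gg\log m$ and $\max(s,K)\gg r$, the best possible guarantee on the $s$-th smallest SINR loss is $(1-r/\min(s,K))_++o(1)$. The number of lost beams and the number of secondary data thus obey the same law. The upper bound also holds when $r$, $s$ and $K$ are of the same order, but we do not prove that it is attained there.
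2. Of order $r+\log m$ secondary data are necessary and sufficient to keep all but $O(r)$ beams within 3 dB.
3. If $K\gg r+\log m$, the worst-case number of lost beams is of order $rm/K$ for the LR filter and $r\sqrt{m/K}$ for the best equivariant filter. Both exceed the optimum by an unbounded factor.

Several ingredients come from other fields. For a known matrix, factors of the form $1-r/s$ are familiar from volume sampling and determinant exchange arguments [12], [13]. Our selection rule is an exponential mechanism [14], and the use of randomization to limit selection bias follows [15]. We control this bias with the Langevin coupling of Khudiakova, Maas and Pedrotti [16], applied in spectral norm. This step replaces the $r\log m$ data required by a union bound with $r+\log m$. One construction uses negative loading, whose benefit in spiked regression was observed in [17].

Section II defines the problem and Section III collects the tools. Section IV states the new results, and Section V applies them to the performance break. The main proofs are in the Appendix.

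*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. $\sigma_k(\cdot)$ is the $k$-th largest singular value, $e_j$ the $j$-th canonical vector, and $x_+=\max(x,0)$. For an index set $\mathcal S$, $X_{\mathcal S}$ contains the corresponding rows of $X$. For a covariance matrix, $R_{\mathcal S}$ is the principal submatrix. A *standard* vector or matrix has independent $\mathcal{CN}(0,1)$ entries. The abbreviation w.h.p. means with probability tending to one.

## II. Problem statement

### A. Data model

The white noise power is normalized to one, so that
$$R=I+MM^H,\qquad M\in\mathbb C^{m\times r}.$$
The matrix $M$ is unknown and arbitrary. The $K$ independent secondary data are the columns of
$$X=MG+N,$$
where $G\in\mathbb C^{r\times K}$ and $N\in\mathbb C^{m\times K}$ are independent and standard. The SCM is $\hat R=XX^H/K$, and we write $c=m/K$.

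The steering vectors form a known orthonormal basis of $\mathbb C^m$, for example the Fourier beams of a Uniform Linear Array (ULA). The model is invariant under a unitary change of basis, so we take them to be $e_1,\dots,e_m$.

### B. Adaptive filters

A *bank* is any measurable, possibly randomized, map from $X$ to nonzero filters $w_1,\dots,w_m$. Two classes contain the traditional filters.

- A *subtraction bank* has $w_j=(I-H)e_j$, where $H=H(X)$ satisfies $\|H\|\le1$ and has its range in the column space of $X$. The LR filter is the case $H=\hat\Pi$, the projector onto the $r$ principal eigenvectors of $\hat R$. Positive diagonal loading is the case $H=\hat R(\hat R+\lambda I)^{-1}$.
- An *equivariant bank* has $w_j=w(X,e_j)$, where $w(UX,Ua)=Uw(X,a)$ for every unitary $U$. This includes all eigenvalue shrinkage, diagonal loading and Krylov filters whose tuning is unitarily invariant.

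### C. SINR loss

The output SINR and the SINR loss of beam $j$ are
$$\mathrm{SINR}_j=\frac{|e_j^Hw_j|^2}{w_j^HRw_j},\qquad \hat\rho_j=\frac{\mathrm{SINR}_j}{(R^{-1})_{jj}}.$$
They satisfy $\mathrm{SINR}_j\le\hat\rho_j\le1$, and $\hat\rho_j=1$ for the optimal filter $R^{-1}e_j$.

Let $\hat\rho_{(s)}$ be the $s$-th smallest of $\hat\rho_1,\dots,\hat\rho_m$. Thus $\hat\rho_{(s)}\ge1/2$ means that fewer than $s$ beams lose more than 3 dB. The *guarantee* of a bank is $\inf_M\mathbb E\hat\rho_{(s)}$, and the minimax SINR loss is
$$\rho^\star=\sup_{\text{banks}}\ \inf_{M\in\mathbb C^{m\times r}}\ \mathbb E\,\hat\rho_{(s)}.$$
It is nondecreasing in $s$ and $K$, and nonincreasing in $r$.

## III. Random matrix theory tools

### A. Preliminaries

In asymptotic statements, $m\to\infty$ and the positive integers $r,s,K$ may depend on $m$. We use the following hypotheses where indicated.

- **(As1)** $\log m=o(K)$.
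- **(As2)** $r+s+K=o(m)$.

We do not use the limit for structured quadratic forms in [1, Proposition 1], which cannot hold as stated. With the middle matrix equal to $I$, idempotence of the sample projector would force the weights $\psi_i$ of [1] to satisfy $\psi_i^2=\psi_i$. Yet $0<\psi_i<1$ for $i\le r$.

### B. Classical results

**(T1)** If $Z\in\mathbb C^{q\times p}$ is standard, then with probability at least $1-2e^{-t}$,
$$\big|\|Zv\|-\sqrt q\big|\le\sqrt{2p}+\sqrt{2t}\quad\text{for all unit vectors }v.$$
This follows from the real bound in [18], applied to $\sqrt2\,[\operatorname{Re}Z,\operatorname{Im}Z]$.

**(T2)** If $u\sim\mathcal{CN}(\bar u,\Sigma)$ and $t\ge1$, then with probability at least $1-2e^{-t}$,
$$\Big|\|u\|-\sqrt{\|\bar u\|^2+\operatorname{tr}\Sigma}\Big|\le2\sqrt{t\|\Sigma\|}.$$
This follows from Gaussian concentration [19] and $\operatorname{Var}\|u\|\le\|\Sigma\|/2$.

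**(T3)** If $K\to\infty$ and $r/K\to\alpha\in[0,1)$, then $\sigma_r(G)/\sqrt K\to1-\sqrt\alpha$ and $\operatorname{tr}(GG^H)^{-1}\to\alpha/(1-\alpha)$ in probability [20].

**(T4)** Let $\xi$ be standard, and let $v_1,\dots,v_p$ be unit vectors at mutual distances at least $\epsilon$. Then $\max_k\operatorname{Re}\xi^Hv_k$ has variance at most $1/2$. By Sudakov's inequality, its mean is at least $c_0\epsilon\sqrt{\log p}$ for a universal $c_0>0$ [19].

**(T5)** For a standard $\xi$, a fixed $u$ and a symmetric convex set $\mathcal C$, $\mathbb P(u+\xi\in\mathcal C)\le\mathbb P(\xi\in\mathcal C)$ [21].

**(T6)** For matrices of equal size, $\sum_k|\sigma_k(A)-\sigma_k(B)|\le\|A-B\|_*$ [22].

Unless stated otherwise, we use (T1) and (T2) with $t=3\log m$, which allows a union bound over the beams.

## IV. New minimax results

### A. Bounds for all filter banks

**Proposition 1:**

(i) Under (As1) and (As2),
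$$\rho^\star\le\Big(1-\frac rs\Big)_+\Big(1-\frac rK\Big)_++o(1).$$

(ii) If $K=o(\log(m/s))$, then $\rho^\star\to0$, even for $r=1$.

*Proof:* See Appendices A and B.

In the example proving (i), the LR noise is strong in $s$ beams and leaks weakly into all the others. A filter that knows $R$ collects this leakage and cancels the LR noise at almost no cost. An adaptive filter cannot learn the leakage, so it must spend $r$ of the $s$ degrees of freedom in the strong beams.

### B. Construction of optimal filter banks

Fix a number $n$ of auxiliary beams, a level $\theta\ge0$ and a floor $\phi>0$. For a set $\mathcal S$ of $n$ beams, define the regularized log-volume
$$\Lambda(\mathcal S)=\sum_{k=1}^{\min(n,K)}\log\max\{\sigma_k^2(X_{\mathcal S})-\theta,\ \phi\}.$$
Draw one such set according to
$$\mathbb P(\mathcal S\mid X)\propto e^{\beta\Lambda(\mathcal S)},\qquad\beta=\sqrt{K\log m}.\tag{1}$$
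For $j\notin\mathcal S$, put $\mathcal T=\mathcal S\cup\{j\}$ and use the filter supported on $\mathcal T$ given by
$$w_j=(X_{\mathcal T}X_{\mathcal T}^H-\theta I)^{-1}e_j.\tag{2}$$
For $j\in\mathcal S$, put $w_j=e_j$. We use two choices of parameters.

- **Design A:** $n=s-1$, $\theta=0$ and $\phi=K/4$.
- **Design B:** for a fixed integer $L\ge18$, take $n=L^6K$, $\theta=n-D$ and $\phi=D/2$, where $D=L\sqrt{nK}$.

**Proposition 2:**

(i) Let $r<s\le m$, and suppose that
$$\eta=\frac{2\sqrt s+7\sqrt{\log m}}{\sqrt K}\le\frac12 .$$
For every $M$, with probability at least $1-3m^{-2}$, Design A satisfies
$$\min_{j\notin\mathcal S}\mathrm{SINR}_j\ge(1-5\eta)\Big(1-\frac rs\Big).$$

(ii) Assume (As1), $r/K\to\alpha<1$ and $L^6K<m$. Then, w.h.p. and uniformly in $M$, Design B satisfies
$$\min_{j\notin\mathcal S}\mathrm{SINR}_j\ge1-\alpha-\frac{C_\alpha}{L}.$$
Here and below, $C_\alpha$ denotes a constant that depends only on $\alpha$.

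*Proof:* See Appendices C to F.

### C. Convergence of the minimax SINR loss

**Proposition 3:**

(i) Under (As1) and (As2), if $\max(s,K)/r\to\infty$, then
$$\rho^\star=\Big(1-\frac r{\min(s,K)}\Big)_++o(1).\tag{3}$$

(ii) There is a universal $C$ with the following property. If $3r\le m$ and $K\ge C(r+\log m)$, then Design A with $s=3r$ has $\hat\rho_{(3r)}\ge1/2$ with probability at least $1-3m^{-2}$, for every $M$. Conversely, if $r=o(m)$, $s=O(r)$ and $K=o(r+\log m)$, then $\rho^\star\to0$.

*Proof:* (i) Proposition 1 gives the upper bound. For the lower bound, pass to a subsequence on which $r/s$ and $r/K$ converge in $[0,\infty]$. One limit is zero, and we may assume that the other is less than one. There are three cases.

- If $r/s$ has a positive limit, then $s=o(K)$ and Proposition 2(i) applies with $\eta\to0$.
- If $r/K$ has a positive limit, then $L^6K<s$ eventually for each fixed $L$. Apply Proposition 2(ii) and let $L\to\infty$.
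- If both limits are zero, use Design A with $\min(s,\lceil\sqrt{rK}\rceil)$ in place of $s$.

(ii) For the first claim, choose $C$ so that $\eta\le1/20$. For the second, pass to a subsequence on which either $\log m=o(r)$ or $r=O(\log m)$. In the first case, increase $K$ to $r$ and apply Proposition 1(i). In the second, $\log(m/s)\sim\log m$ and Proposition 1(ii) applies. ∎

### D. Limits of the traditional filters

**Proposition 4:** Let $m\ge8$, $r,s,K\le m/4$ and $\bar s=\max(r,s)$.

(i) Every subtraction bank has guarantee at most $64\sqrt{\bar s/(rc)}$.

(ii) Every equivariant bank has guarantee at most $136\,\bar s/(r\sqrt c)$.

Under (As1) and (As2), both scales are sharp:

(iii) If $s/(rc)\to\infty$, the guarantee of the LR filter tends to one.

(iv) If $s/(r\sqrt c)\to\infty$ and $r/K\to\alpha<1$, the best guarantee of an equivariant bank tends to $1-\alpha$.

*Proof:* See Appendix G.

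The examples proving (i) and (ii) satisfy the separation condition of [1]: the nonzero eigenvalues of $MM^H$ exceed $\sqrt c$.

## V. Application to the performance break

### A. Number of lost beams

Suppose that $r+\log m\ll K\ll m$. Propositions 3 and 4 give the following worst-case numbers of beams that lose more than 3 dB.

| Filter | Number of lost beams |
|---|---|
| LR filter, or best subtraction bank | of order $rm/K$ |
| Best equivariant bank | of order $r\sqrt{m/K}$ |
| Best bank | about $2r$ |

In the first two rows, the guarantee tends to zero when $s$ is much smaller than the stated scale, and to one when $s$ is much larger. In the last row, the limit (3) crosses $1/2$ at $s=2r$.

Now suppose that $\log m\ll r\ll m$ and $K=\lceil(2+\epsilon)r\rceil$, with $\epsilon>0$ fixed. By Proposition 4(i), the LR filter can lose a positive fraction of all $m$ beams. Design B, with $L$ large enough, loses only $O_\epsilon(r)$ beams. Outside these beams, the twice-the-rank rule therefore holds with no orthogonality hypothesis.

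The construction also applies off the grid. For a ULA, the steering vectors at spatial frequencies $f+j/m$, $0\le j<m$, are orthonormal for each $f\in[0,1/m)$. Apply Design A for each $f$ and integrate. Under the conditions of Proposition 2(i), the frequencies with SINR below $(1-5\eta)(1-r/s)$ have expected measure at most $s-1+3/m$ beamwidths, a beamwidth being $1/m$. Our impossibility results use the general LR model, and are not claimed for jammers restricted to plane waves.

### B. Computation

Direct sampling from (1) enumerates $\binom mn$ sets, and we have not optimized the constants. With more data, a simple sequential rule suffices.

Start with a buffer of $s-1$ beams, and add a new beam to form a set $\mathcal T$. Choose $j\in\mathcal T$ maximizing $(\hat R_{\mathcal T}^{-1})_{jj}$, output $w_j=\hat R_{\mathcal T}^{-1}e_j$, and remove $j$ from the buffer. Repeat until every beam has been read.

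This takes $O(m(sK+s^3))$ operations on the beamspace data. Appendix D shows that, if $r<s$ and $s\log m=o(K)$, all the output filters have SINR at least $1-r/s-o(1)$ w.h.p.

## VI. Conclusion

For an orthonormal bank with $r+\log m\ll K\ll m$, the worst-case performance break of the LR filter is wider than necessary by a factor of order $m/K$. Equivariant filters can reduce this factor to $\sqrt{m/K}$ and no further. Randomized selection of auxiliary beams attains the minimax value $1-r/s$. Two questions remain open: whether Proposition 1(i) is attained when $r$, $s$ and $K$ are of the same order, and whether $O(r+\log m)$ data suffice in polynomial time for growing $r$.

## VII. Appendix

Appendices A and B prove the bounds for all banks. Appendix C controls the bias caused by selecting beams from the training data. Appendix D deduces the performance of Design A. Appendices E and F treat negative loading and Design B. Appendix G treats the traditional filters.

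### A. Construction of a least favorable LR noise

For $r\le p\le m$, let $F_p\in\mathbb C^{m\times r}$ consist of $r$ columns of the unitary Fourier matrix of size $p$, padded with zero rows. Then
$$F_p^HF_p=I,\qquad\|F_p^He_j\|^2=r/p\quad(j\le p).$$

We prove Proposition 1(i). By monotonicity in $r$, we may assume $r\le\min(s,K)$. Pass to a subsequence with $r/K\to\alpha$. It suffices to treat $\alpha<1$: if $\alpha=1$, reduce $r$ to $\lfloor\alpha'K\rfloor$ and then let $\alpha'\uparrow1$.

Choose $b\to\infty$ so slowly that $b\log m/K\to0$ and $b^6K/m\to0$. Put
$$M_0=b\sqrt{s/r}\,F_s,\qquad\tau_1=b/K,\qquad\tau_2=b^3/m.$$
Eventually $\tau_2\le\tau_1$. Draw the entries of $M-M_0$ independently, with law $\mathcal{CN}(0,\tau_1)$ in the first $s$ rows and $\mathcal{CN}(0,\tau_2)$ in the other rows.

*Optimal SINR.* Write $\mu_j=M^He_j$. By (T2), w.h.p. $\|\mu_j\|\le2b$ for all $j\le s$. By (T1), applied to the last $m-s$ rows, $M^HM\succeq(b^3/2)I$ w.h.p. Hence
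$$(R^{-1})_{jj}=1-\mu_j^H(I+M^HM)^{-1}\mu_j\ge1-8/b\qquad(j\le s).\tag{4}$$

*Posterior law.* Given $(X,G)$, the $\mu_j$ are independent Gaussian vectors. In the two groups of rows, their covariances are
$$\Sigma_k=(\tau_k^{-1}I+GG^H)^{-1},\qquad k=1,2.$$
Since $\tau_1^{-1}=o(K)$, (T3) gives $\operatorname{tr}\Sigma_1\to\alpha/(1-\alpha)$ in probability.

Let $\bar M=\mathbb E[M\mid X,G]$. Given $G$, the vectors $(\bar M-M_0)^He_j$ are independent centered Gaussians with covariance $\tau_kI-\Sigma_k$. This covariance is bounded by both $\tau_kI$ and $\tau_k^2GG^H$. We use the first bound for $k=1$ and the second for $k=2$. Then (T1) and $r\le\min(s,K)$ give
$$\|\bar M-M_0\|=O_P\big(\sqrt{s\tau_1}+\tau_2\sqrt{mK}\big)=o_P\big(b\sqrt{s/r}\big).\tag{5}$$

*Adaptive SINR.* Fix any bank, and condition on $X$, $G$ and its random seed. Let $w=w_j$ with $j\le s$, and let $w'$ contain the first $s$ coordinates of $w$. The vector $M^Hw$ is Gaussian with mean $\bar M^Hw$. Its covariance has trace at least $\|w'\|^2\operatorname{tr}\Sigma_1$ and norm at most $\tau_1\|w\|^2$. Since $\tau_1\log m\to0$, (T2) gives, w.h.p. for all $j\le s$,
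$$w^HRw\ge(1-o(1))\,Q,\qquad Q=\|w\|^2+\|\bar M^Hw\|^2+\|w'\|^2\operatorname{tr}\Sigma_1 .$$

Rescale $w$ so that $Q=1$. Then $\|w'\|^2\le1-\alpha+o_P(1)$. Also $\|M_0^Hw\|\le1+\|\bar M-M_0\|$, so (5) gives $\|F_s^Hw\|=o_P(1)$, uniformly in $j$.

The vector $(I-F_sF_s^H)e_j$ is supported on the first $s$ coordinates and has squared norm $1-r/s$. Therefore
$$|e_j^Hw|\le\sqrt{1-r/s}\,\|w'\|+\|F_s^Hw\|.$$
Together with (4), this yields
$$\hat\rho_{(s)}\le\max_{j\le s}\hat\rho_j\le(1-r/s)(1-\alpha)+o_P(1).$$
The error bounds do not depend on the bank, and $\hat\rho_{(s)}\le1$, so we may take expectations. The infimum over $M$ is at most the average over the prior, which proves the claim. ∎

### B. Necessity of a logarithmic number of secondary data

We prove Proposition 1(ii). Take $r=1$, and let $M=h$ be a standard vector. W.h.p. all diagonal entries of $R^{-1}$ are at least $1/2$. Given $(X,G)$,
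$$h=\bar h+\xi/\sqrt{1+\|G\|^2},$$
with $\bar h$ fixed and $\xi$ standard.

Condition also on the seed of the bank, normalize $\|w_j\|=1$, and fix $\epsilon\in(0,1)$. Put $\mathcal J=\{j:|e_j^Hw_j|\ge2\epsilon\}$. Call beam $j$ *bad* if $j\notin\mathcal J$ or $|h^Hw_j|\ge1/\epsilon$. A bad beam has $\mathrm{SINR}_j\le4\epsilon^2$, so it suffices to find $s$ bad beams w.h.p. The hypothesis implies $m/s\to\infty$, so this is immediate if $|\mathcal J|\le m/2$.

Suppose that $|\mathcal J|>m/2$. If $i\in\mathcal J$ and $\|w_i-w_j\|\le\epsilon$, then $|e_i^Hw_j|\ge\epsilon$. For each $j$ there are at most $\epsilon^{-2}$ such indices $i$. Greedy selection therefore gives at least $\epsilon^2m/2$ filters at mutual distances at least $\epsilon$. Form from them $2s$ disjoint groups of size $p=\lfloor\epsilon^2m/(4s)\rfloor$.

By (T5), the conditional probability that a given group contains no bad beam is at most
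$$\mathbb P_\xi\Big(\max_{j\text{ in the group}}|\xi^Hw_j|<\epsilon^{-1}\sqrt{1+\|G\|^2}\Big).$$
We have $1+\|G\|^2=O_P(K)=o_P(\log p)$. By (T4) and Chebyshev's inequality, the displayed probability is $o_P(1)$, uniformly over the groups. By Markov's inequality, w.h.p. at least $s$ groups contain a bad beam. Thus $\limsup\rho^\star\le8\epsilon^2$ for every $\epsilon$. ∎

### C. Control of the selection bias

**Proposition 5:** For either design and every $M$, the set drawn from (1) has the following properties.

(i) Put $\delta=4\sqrt{\log m/K}$. With probability at least $1-m^{-2}$, every set $\mathcal S'$ obtained from $\mathcal S$ by exchanging one beam satisfies $\Lambda(\mathcal S')\le\Lambda(\mathcal S)+\delta$.

(ii) The triple $(\mathcal S,G,N)$ can be coupled with a standard matrix $N'$, independent of $(\mathcal S,G)$, so that almost surely
$$\|N-N'\|\le4\sqrt{\log m}.\tag{6}$$

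*Proof:* (i) If $\Lambda(\mathcal S')>\Lambda(\mathcal S)+\delta$, then $\mathbb P(\mathcal S\mid X)\le m^{-4}\,\mathbb P(\mathcal S'\mid X)$. Sum over such pairs, noting that each $\mathcal S'$ has at most $m^2$ neighbors.

(ii) On $[0,\infty)$, the function $\sigma\mapsto\log\max\{\sigma^2-\theta,\phi\}$ has Lipschitz constant $2\sqrt{\theta+\phi}/\phi$. This is at most $4/\sqrt K$ in both designs. By (T6), each $\Lambda(\mathcal S)$ is $4/\sqrt K$-Lipschitz in $X$ for the nuclear norm. The same is then true of $\beta^{-1}\log\sum_{\mathcal S}e^{\beta\Lambda(\mathcal S)}$. Consequently
$$\Phi(N)=\log\mathbb P(\mathcal S\mid X=MG+N)$$
is $\kappa$-Lipschitz for the nuclear norm, with $\kappa=8\sqrt{\log m}$. Given $(\mathcal S,G)$, the density of $N$ is proportional to $\exp(-\|N\|_F^2+\Phi(N))$.

Suppose first that $\Phi$ has a Lipschitz gradient. By duality between the nuclear and spectral norms, $\|\nabla\Phi\|\le\kappa$. Identify $\mathbb C^{m\times K}$ with $\mathbb R^{2mK}$. Following [16], drive two diffusions by the same independent Brownian motion:
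$$dN_t=(-2N_t+\nabla\Phi(N_t))\,dt+\sqrt2\,dB_t,\qquad dN'_t=-2N'_t\,dt+\sqrt2\,dB_t.$$
Start from $N_0=N$ and an independent standard $N_0'$. Each process is stationary given $(\mathcal S,G)$. Thus $(\mathcal S,G,N_t)$ has the law of $(\mathcal S,G,N)$, while $N_t'$ is standard and independent of $(\mathcal S,G)$. Subtracting the equations gives
$$\|N_t-N_t'\|\le e^{-2t}\|N_0-N_0'\|+\int_0^te^{-2(t-u)}\kappa\,du\le e^{-2t}\|N_0-N_0'\|+\frac\kappa2 .$$
The laws of $(\mathcal S,G,N_t,N'_t)$ are tight, and any weak limit as $t\to\infty$ is the required coupling.

In general, convolve $\Phi$ with smooth probability kernels of shrinking compact support. The resulting functions have Lipschitz gradients, keep the constant $\kappa$, and converge uniformly to $\Phi$. The corresponding conditional laws converge in total variation. A second weak limit completes the proof. ∎

### D. Determination of the SINR of Design A

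List the beams outside $\mathcal S$ in increasing order, fix a position in this list, and let $j$ be the beam in that position. Put $\mathcal T=\mathcal S\cup\{j\}$. By Proposition 5(ii), $N'_{\mathcal T}$ is standard and independent of $G$. Hence $Z=[G^H,(N'_{\mathcal T})^H]$ is a standard $K\times(r+s)$ matrix. For $w\in\mathbb C^{\mathcal T}$,
$$X_{\mathcal T}^Hw=Z\begin{pmatrix}M_{\mathcal T}^Hw\\ w\end{pmatrix}+(N-N')_{\mathcal T}^Hw .$$
The stacked vector has squared norm $w^HR_{\mathcal T}w\ge\|w\|^2$. By (T1), (6) and a union bound, with probability at least $1-2m^{-2}$,
$$(1-\eta)^2R_{\mathcal T}\preceq\hat R_{\mathcal T}\preceq(1+\eta)^2R_{\mathcal T}\qquad\text{for all }j\notin\mathcal S.\tag{7}$$

In particular $\hat R_{\mathcal T}\succeq I/4$, so the floor $\phi$ is inactive for every set $\mathcal T\setminus\{i\}$. Cramer's rule gives $(\hat R_{\mathcal T}^{-1})_{ii}=\det\hat R_{\mathcal T\setminus\{i\}}/\det\hat R_{\mathcal T}$. On the event of Proposition 5(i), it follows that $(\hat R_{\mathcal T}^{-1})_{ii}\le e^\delta(\hat R_{\mathcal T}^{-1})_{jj}$ for all $i\in\mathcal T$.

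At least $s-r$ eigenvalues of $R_{\mathcal T}$ equal one. Averaging over $i$ and using (7) therefore gives
$$(\hat R_{\mathcal T}^{-1})_{jj}\ge\frac{e^{-\delta}}s\operatorname{tr}\hat R_{\mathcal T}^{-1}\ge\frac{e^{-\delta}}{(1+\eta)^2}\Big(1-\frac rs\Big).$$
For the filter (2), the left inequality in (7) gives $\mathrm{SINR}_j\ge(1-\eta)^2(\hat R_{\mathcal T}^{-1})_{jj}$. Finally, $\delta\le\eta$ and
$$e^{-\eta}\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge1-5\eta.$$
This proves Proposition 2(i). ∎

For the sequential rule of Section V-B, apply (T1) to $[G^H,N_{\mathcal T}^H]$ with $t=(s+2)\log m$. A union bound gives (7) for all sets of size $s$, with $\eta$ replaced by $O(\sqrt{s\log m/K})$. The argument above then applies at each step with $\delta=0$.

### E. Development of the negatively loaded filter

Let $L\ge18$ be fixed, $n\ge L^2K$, $D=L\sqrt{nK}$ and $\theta=n-D>0$. For $|\mathcal S|=n$ and $j\notin\mathcal S$, write
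$$W=X_{\mathcal S}^HX_{\mathcal S},\qquad A=W-\theta I,\qquad y=X^He_j=\ell+\nu,$$
where $\ell=G^HM^He_j$ and $\nu=N^He_j$. Put $z=A^{-1}y$ and $v=X_{\mathcal S}z$, viewed as a vector supported on $\mathcal S$. Direct multiplication gives
$$(X_{\mathcal T}X_{\mathcal T}^H-\theta I)(e_j-v)=-\theta(1+y^Hz)e_j .$$
The filter (2) is thus proportional to $w=e_j-v$. Define
$$q_j=\ell^HA^{-1}\ell,\qquad\epsilon_j^2=L^{-2}+Lq_j\sqrt{n/K}.$$

**Proposition 6:** Assume (As1) and $r/K\to\alpha<1$. Suppose either that $\mathcal S$ is drawn by Design B, or that each beam $j$ uses all the other beams as its set $\mathcal S$, so that $n=m-1$. Then, w.h.p. and uniformly in $M$, every beam $j$ outside its auxiliary set satisfies $A\succeq(D/2)I$ and
$$\mathrm{SINR}_j\ge1-\alpha-C_\alpha\epsilon_j .$$

*Proof:* Take $N'$ from Proposition 5 in the first case, and $N'=N$ in the second. A prime marks a quantity computed with $N'$ in place of $N$, keeping $\mathcal S$ and $G$ fixed.

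Let $\Pi$ be the orthogonal projector onto the range of $M_{\mathcal S}$, and put $V=N_{\mathcal S}^H(I-\Pi)N_{\mathcal S}$. By (T1), (6) and (As1), w.h.p. for all the beams concerned, the singular values of $N_{\mathcal S}$ lie within $2\sqrt K$ of $\sqrt n$, and
$$\|\nu\|\le2\sqrt K,\qquad\|\Pi N_{\mathcal S}\|\le3\sqrt K,\qquad\|V-nI\|\le4\sqrt{nK}+13K\le5\sqrt{nK}.\tag{8}$$
Since $W=X_{\mathcal S}^H\Pi X_{\mathcal S}+V$, we deduce
$$A\succeq X_{\mathcal S}^H\Pi X_{\mathcal S}+\frac D2I,\qquad\frac n2I\preceq W\preceq\frac{2n}DA,\qquad\|I-DA^{-1}\|\le1.\tag{9}$$
The primed quantities satisfy the same bounds.

*White noise output.* By (8) and (9),
$$\|v\|^2=z^HWz\le\frac{2n}Dy^HA^{-1}y\le\frac{2n}D\Big(2q_j+\frac{16K}D\Big)\le32\epsilon_j^2.\tag{10}$$

*LR noise output.* We have $X^Hw=-\theta z$ and $N^Hw=\nu-Vz-N_{\mathcal S}^H\Pi v$. Subtracting gives
$$G^HM^Hw=-(I-DA^{-1})\nu+DA^{-1}\ell+(V-nI)z+N_{\mathcal S}^H\Pi v .$$
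By (9), $\|DA^{-1}\ell\|^2\le2Dq_j\le2K\epsilon_j^2$ and $\|z\|\le\sqrt{2/n}\,\|v\|$. By (8) and (10), the last three terms therefore have total norm at most $68\sqrt K\epsilon_j$. Multiplying by $\Gamma=(GG^H)^{-1}G$ yields
$$\|M^Hw\|\le\|\Gamma(I-DA^{-1})\nu\|+68\sqrt K\,\|\Gamma\|\,\epsilon_j.\tag{11}$$
By (T3), $\sqrt K\|\Gamma\|\to(1-\sqrt\alpha)^{-1}$ and $\|\Gamma\|_F^2\to\alpha/(1-\alpha)$ in probability.

*Removal of the selection bias.* In Design B, (6) and $W'\succeq(n/2)I$ give $\pm(W-W')\preceq o(1)W'$. Moreover $W'\preceq2L^2A'$ by (9), and $A-A'=W-W'$. Hence
$$\pm\big(A^{-1}-(A')^{-1}\big)\preceq o(1)(A')^{-1},\qquad\|\nu-\nu'\|=o(\sqrt K).\tag{12}$$
These relations are trivial when $N'=N$. Replacing $(A,\nu)$ by $(A',\nu')$ thus changes the first term on the right of (11) by $o(1)$.

Given $(\mathcal S,G,N'_{\mathcal S})$, the vector $\nu'$ is standard. By (T2) and (9), w.h.p. for all the beams concerned,
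$$\|\Gamma(I-D(A')^{-1})\nu'\|\le\|\Gamma\|_F+2\|\Gamma\|\sqrt{3\log m}=\sqrt{\frac\alpha{1-\alpha}}+o(1).$$
Since $\epsilon_j\ge1/L$, the $o(1)$ terms can be absorbed into $\epsilon_j$. For $\epsilon_j\le1$ we obtain
$$\mathrm{SINR}_j^{-1}=1+\|v\|^2+\|M^Hw\|^2\le\frac1{1-\alpha}+C_\alpha\epsilon_j,$$
which implies the claim. For $\epsilon_j>1$, the claim is trivial once $C_\alpha\ge1$. ∎

### F. Determination of the SINR of Design B

Here $n=L^6K$ and $D=L^4K$. It remains to bound $q_j$. We work on the events of Propositions 5 and 6.

Put $y_i=X^He_i$ and $B=A+yy^H$. Exchanging $i\in\mathcal S$ for $j$ replaces $A$ by $B-y_iy_i^H$, and
$$\frac{\det(B-y_iy_i^H)}{\det A}=(1+y^HA^{-1}y)(1-y_i^HB^{-1}y_i).\tag{13}$$
If this ratio is positive, then $B-y_iy_i^H$ is positive definite, and its determinant is at most $e^{\Lambda(\mathcal S')}$. Also $\det A=e^{\Lambda(\mathcal S)}$, because $A\succeq\phi I$. By Proposition 5(i), the ratio (13) is therefore at most $e^\delta$ in every case.

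We now average over $i\in\mathcal S$. We have
$$\frac1n\sum_{i\in\mathcal S}y_i^HB^{-1}y_i\le\frac1n\operatorname{tr}(WA^{-1})\le x,\qquad x=\frac Kn+\operatorname{tr}A^{-1}\le3L^{-4}.$$
Thus $1+y^HA^{-1}y\le e^\delta/(1-x)\le e^\delta(1+x+2x^2)$. Since $2x^2\le L^{-6}$ and $\delta\to0$,
$$y^HA^{-1}y\le\operatorname{tr}A^{-1}+2L^{-6}+o(1).\tag{14}$$

Given $(\mathcal S,G,N'_{\mathcal S})$, the vector $(A')^{-1/2}y'$ is Gaussian with mean $(A')^{-1/2}\ell$ and covariance $(A')^{-1}\preceq(2/D)I$. Applying (T2), then (12), gives w.h.p. for all $j\notin\mathcal S$
$$\sqrt{y^HA^{-1}y}\ge(1-o(1))\sqrt{q_j+\operatorname{tr}A^{-1}}-o(1).$$
The right side of (14) is bounded, so comparing the two inequalities gives $q_j\le2L^{-6}+o(1)$. Hence $\epsilon_j^2=L^{-2}+L^4q_j\le4L^{-2}$ eventually. Proposition 6 now proves Proposition 2(ii). ∎

### G. Determination of the limits of the traditional filters

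For parts (i) and (ii) of Proposition 4, take $p=2\bar s$ and $M=\sqrt\omega F_p$, with $\omega\ge1$ chosen below. Then
$$(R^{-1})_{jj}\ge1-\frac rp\ge\frac12,\qquad\hat\rho_{(s)}\le\frac2p\sum_{j\le p}\hat\rho_j.\tag{15}$$

*Part (i).* Let $P$ project onto the column space of $X$. Since $|e_j^Hw_j|\le2$, we have $\hat\rho_j\|F_p^Hw_j\|^2\le8/\omega$. For $j\le p$,
$$r/p=\|F_p^He_j\|^2\le2\|F_p^Hw_j\|^2+2\|F_p^HHe_j\|^2 .$$
Multiply by $\hat\rho_j\le1$ and sum. Using $H=PH$, $\|H\|\le1$ and (15), we get
$$\hat\rho_{(s)}\le\frac{32p}{r\omega}+\frac4r\|PF_p\|_F^2 .$$

Let $Z$ contain the coordinates of $X$ in the orthogonal complement of the range of $F_p$. It is a standard $(m-r)\times K$ matrix, independent of $F_p^HX$, and $X^HX\succeq Z^HZ$. The mean of the inverse complex Wishart matrix gives
$$\mathbb E\|PF_p\|_F^2\le\mathbb E\operatorname{tr}\big[F_p^HX(Z^HZ)^{-1}X^HF_p\big]=\frac{r(1+\omega)K}{m-r-K}\le\frac{4r\omega}c .$$
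Thus $\mathbb E\hat\rho_{(s)}\le32p/(r\omega)+16\omega/c$. The choice $\omega=\sqrt{2pc/r}$ proves (i).

*Part (ii).* Take $\omega=2\sqrt c$, fix $j\le p$, and put $b^2=\omega r/p$. Multiplying $M$ on the right by a unitary matrix leaves $R$ unchanged, so we may assume $e_j^HM=(b,0,\dots,0)$. The columns of $M$ remain orthogonal. The first is $be_j+h$, where $\|h\|^2\le\omega$ and $h$ lies in the orthogonal complement $\mathcal H$ of $e_j$ and the other columns. This space has dimension $d=m-r$.

By equivariance, rotating $h$ within $\mathcal H$ does not change the law of $\hat\rho_j$. We may therefore draw $h$ uniformly on its sphere. Let $g^H$ be the first row of $G$, and let $z$ be the projection of $Xg/\|g\|$ onto $\mathcal H$. Then $z=\|g\|h+\xi$, with $\xi$ standard in $\mathcal H$ and independent of $(g,h)$.

Given $(X,G)$, the density of $h$ on its sphere is proportional to $\exp(2\|g\|\operatorname{Re}z^Hh)$. By symmetry, $\mathbb E[hh^H\mid X,G]$ has $z$ as an eigenvector and is scalar on $\mathcal H\cap z^\perp$. This scalar is at most $\omega/(d-1)$. For the normalized filter $w=w_j/\|w_j\|$, it follows that
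$$\mathbb E|h^Hw|^2\le\mathbb E\frac{|h^Hz|^2}{\|z\|^2}+\frac\omega{d-1}\le\frac{\omega(K\omega+2)}{d-2}\le16 .$$
For the second inequality, the component of $z$ along $h$ has second moment at most $K\omega+1$. The remaining component is an independent standard vector of dimension $d-1$, whose inverse squared norm has mean $1/(d-2)$.

Finally, $b|e_j^Hw|\le\|M^Hw\|+|h^Hw|$ and $w^HRw=1+\|M^Hw\|^2$. Hence $\hat\rho_j\le4b^{-2}(1+|h^Hw|^2)$, and $\mathbb E\hat\rho_j\le68/b^2$. Since $b^2=r\sqrt c/\bar s$, (15) proves (ii).

*Part (iii).* The hypothesis and $s\le m$ imply $r/K\to0$. Since $MG$ has rank at most $r$, we have $\|(I-\hat\Pi)X\|=\sigma_{r+1}(X)\le\|N\|$. Therefore, uniformly in $M$,
$$\|(I-\hat\Pi)M\|\le2\|N\|/\sigma_r(G)=O_P(\sqrt c).$$
Put $u_j=\hat\Pi_{jj}+\|M^H(I-\hat\Pi)e_j\|^2$. Then $\sum_ju_j=O_P(rc)$, and
$$\mathrm{SINR}_j\ge\frac{(1-\hat\Pi_{jj})^2}{1+\|M^H(I-\hat\Pi)e_j\|^2}\ge1-2u_j .$$
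Fewer than $s$ of the $u_j$ exceed $s^{-1}\sum_iu_i$. Thus $\hat\rho_{(s)}\ge1-O_P(rc/s)$, which proves (iii).

*Part (iv).* Proposition 1 gives the upper bound $1-\alpha$. For the lower bound, use the equivariant filter $w_j=(XX^H-\theta I)^{-1}e_j$, with $n=m-1$ and $\theta=n-L\sqrt{nK}$. This is the second case of Proposition 6.

Let $\pi_j$ be the $j$-th diagonal entry of the projector onto the range of $M$. By (8), (9) and $D\ge18K$, every $u\in\mathbb C^K$ satisfies
$$\|M_{\mathcal S}Gu\|^2\le2\|\Pi X_{\mathcal S}u\|^2+18K\|u\|^2\le2u^HAu .$$
By the Cauchy–Schwarz inequality,
$$|\ell^Hu|^2\le\pi_j\|MGu\|^2=\pi_j\big(|\ell^Hu|^2+\|M_{\mathcal S}Gu\|^2\big).$$
Hence, when $\pi_j<1$,
$$q_j=\sup_{u\ne0}\frac{|\ell^Hu|^2}{u^HAu}\le\frac{2\pi_j}{1-\pi_j}.$$
Since $\sum_j\pi_j\le r$, fewer than $s$ beams have $\pi_j>r/s$. For all the others, $q_j\sqrt{n/K}=O(r\sqrt c/s)\to0$, so $\epsilon_j\le2/L$ eventually. Proposition 6 gives $\hat\rho_{(s)}\ge1-\alpha-2C_\alpha/L$ w.h.p., uniformly in $M$. Letting $L\to\infty$ completes the proof. ∎

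## References

[1] A. Combernoux, F. Pascal, G. Ginolhac and M. Lesturgie, "Convergence of structured quadratic forms with application to theoretical performances of adaptive filters in low rank Gaussian context," arXiv:1503.05480, 2015.

[2] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[3] I. P. Kirsteins and D. W. Tufts, "Adaptive detection using low rank approximation to a data matrix," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 30, 1994.

[4] A. Haimovich, "Asymptotic distribution of the conditional signal-to-noise ratio in an eigenanalysis-based adaptive array," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 33, 1997.

[5] J. Ward, "Space-time adaptive processing for airborne radar," MIT Lincoln Laboratory, Tech. Rep. 1015, 1994.

[6] X. Mestre and M. A. Lagunas, "Finite sample size effect on minimum variance beamformers: optimum diagonal loading factor for large arrays," *IEEE Trans. Signal Process.*, vol. 54, 2006.

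[7] L. Yang, M. R. McKay and R. Couillet, "High-dimensional MVDR beamforming: optimized solutions based on spiked random matrix models," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[8] B. D. Robinson, R. Malinas and A. O. Hero, "Space-time adaptive detection at low sample support," arXiv:2010.03388, 2020.

[9] Z. Cheng, S. Chen and D. Song, "Fundamental limits of adaptive beamforming under finite training," arXiv:2609.06136, 2026.

[10] R. Li, J. Li, W. Zhang and Z. He, "Reduced-dimension space-time adaptive processing based on angle-Doppler correlation coefficient," *EURASIP J. Adv. Signal Process.*, 2016:97.

[11] M. S. Mukwayi, M. A. van Wyk and A. M. McDonald, "Closed-form subspace loss and snapshot-limited dimension selection for beamspace MVDR radar," arXiv:2610.37089, 2026.

[12] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," *Proc. SODA*, 2012.

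[13] V. Madan, M. Singh, U. Tantipongpipat and W. Xie, "Combinatorial algorithms for optimal design," *Proc. COLT*, 2019.

[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Proc. FOCS*, 2007.

[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *Proc. STOC*, 2015.

[16] K. A. Khudiakova, J. Maas and F. Pedrotti, "$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model," arXiv:2402.04151, 2024.

[17] D. Kobak, J. Lomond and B. Sanchez, "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *J. Mach. Learn. Res.*, vol. 21, 2020.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

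[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[20] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[21] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[22] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, vol. 11, 1960.
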